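# Distribution free testing with arbitrary rotations of residuals. Moments of the errors and discrepancy of the scanning sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze (2020) made the regression empirical process asymptotically distribution free by applying one particular unitary operator to the residuals. Many other unitary operators give the same covariance, and we ask when they give the same limit. The answer depends on the sets over which the residuals are summed. For a Vapnik–Chervonenkis family whose combinatorial discrepancy on $N$ points grows like $N^\alpha$, the critical number of moments of the errors is $2/(1-2\alpha)$. For half-spaces in $\mathbb R^p$, $p\ge2$, the condition $E|\epsilon|^{2p}<\infty$ is necessary and sufficient. We also find the necessary and sufficient condition for orthants in every dimension.

## 1. Introduction. An illustrative example with the location model

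Consider the regression
$$Y_i=\theta_1m_1(X_i)+\dots+\theta_dm_d(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with a fixed number $d$ of linearly independent regressors. The covariates are $p$-dimensional, and we condition on them. The errors are independent copies of a variable $\epsilon$ with $E\epsilon=0$ and $E\epsilon^2=1$. If $\mu_1,\dots,\mu_d\in\mathbb R^n$ is an orthonormal basis of the span of the regressors, the residuals are $\hat\epsilon=\Pi(\epsilon_1,\dots,\epsilon_n)^T$, where $\Pi=I-\sum_k\mu_k\mu_k^T$.

Khmaladze (2020) removes the dependence on the covariates in two steps. First, the $X_i$ are matched with anchor points $\xi_i\in[0,1]^p$, whose empirical distribution $G_n$ approaches a chosen distribution $G$, usually the uniform one. Second, the residuals are rotated. Fix continuous functions $r_1(\cdot),\dots,r_d(\cdot)$, orthonormal in $L_2(G)$, and orthonormal vectors $r_k$ at Euclidean distance $o(1)$ from $(r_k(\xi_i)/\sqrt n)_{i=1}^n$. By a *rotation* we mean any orthogonal matrix $K$, not depending on the errors, which maps the span of the $\mu_k$ onto the span of the $r_k$.

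The new residuals $\hat e=K\hat\epsilon$ have covariance matrix $I-\sum_kr_kr_k^T$. Tests are based on the process
$$\hat w_{n,e}(C)=\frac1{\sqrt n}\sum_{i}\hat e_i\,\mathbb I_C(\xi_i)=\sum_{j}\epsilon_jH_j(C),\qquad H_j(C)=\frac1{\sqrt n}\sum_i(K\Pi)_{ij}\mathbb I_C(\xi_i),\tag{1}$$
where $C$ runs over a scanning family $\mathcal C$. Khmaladze, like Stute (1997), uses the orthants $\{z\le x\}$. Half-spaces are another common choice, see Escanciano (2006). We write $\|H\|=\sup_{C\in\mathcal C}|H(C)|$, and $\|\cdot\|_2$ for Euclidean and $L_2$ norms.

Throughout, $\mathcal C$ is a Vapnik–Chervonenkis (VC) family of Borel subsets of the cube which contains the cube itself, and
$$\sup_{C,C'\in\mathcal C}\Big|\int_{C\cap C'}\varphi\,d(G_n-G)\Big|\to0\quad\text{for every continuous }\varphi.\tag{2}$$
For convex sets and uniform $G$, this is just weak convergence of $G_n$. Whatever the rotation, the covariance of (1) converges to that of
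$$\hat w(C)=w(C)-\sum_k\int_Cr_k\,dG\int r_k\,dw,$$
where $w$ is the $G$-Brownian motion.

Khmaladze's rotation is a product of $d$ reflections
$$U_{a,b}=I-\frac{(a-b)(a-b)^T}{1-\langle a,b\rangle},$$
each exchanging two unit vectors $a$ and $b$. In proving convergence to $\hat w$, he points out that the argument relies on this simple form and not merely on unitarity. Our aim is to find out when unitarity alone is enough.

Call a sequence of rotations *diffuse* if $\lambda_n=\max_j\|H_j\|\to0$. By Lindeberg's theorem, the finite-dimensional distributions of (1) then converge to those of $\hat w$. For non-Gaussian errors this requirement cannot be dropped, and it can always be met if the leverages tend to zero (Section 5). We distinguish two situations.

* *Unitarity suffices* if $\hat w_{n,e}$ converges in distribution to $\hat w$, in the uniform norm, for all designs and all diffuse sequences of rotations.
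* *Unitarity fails* if, for every diffuse sequence $K_n$ and every $\kappa_n\to\infty$, there are products $V_n$ of at most $\kappa_n$ reflections such that $V_nK_n$ is again a diffuse sequence of rotations, but for it $\|\hat w_{n,e}\|\to\infty$ in probability.

In the second situation the size of the Kolmogorov–Smirnov test tends to one.

The location model $Y_i=\theta+\epsilon_i$, scanned by half-planes in the unit square, shows what can go wrong. Take $N$ orthonormal functions $h_j$ with zero means, and exchange the $j$-th coordinate vector with $(h_j(\xi_i)/\sqrt n)_{i=1}^n$. In the limit, the Gaussian coefficient $\int h_j\,dw$ is replaced by the raw error $\epsilon_j$, so the process contains the term $\sum_j\epsilon_j\int_Ch_j$. If the $h_j$ oscillate quickly, this term has small variance at every $C$. However, as we will see, each $h_j$ can have integral of order $N^{-1/4}$ over some half-plane. The largest of $N$ Student errors with three degrees of freedom is of order $N^{1/3}$, and it produces a peak of height $N^{1/12}$.

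Without rotation, finite variance is enough for VC families, see Alexander (1987). With an arbitrary rotation, standard tools give only sufficient conditions. Chaining with moments (van der Vaart and Wellner, 1996, Sec. 2.2) calls for more than twice as many moments as the family has parameters. This means more than $2p$ for half-spaces, more than $2p+2$ for balls and more than $p(p+3)$ for ellipsoids. We show that the true threshold is $2p$ in all three cases. For orthants, the method of Bickel and Wichura (1971) needs a moment of order above two.

The closest negative results we know concern linear processes, where the invariance principle can fail under finite variance; see Wu and Woodroofe (2004) and Dedecker, Merlevède and Peligrad (2011). From the theory of orthogonal series we borrow the dyadic decomposition of Rademacher and Menshov, the idea of Menshov's example, and Tandori's doubly exponential blocks; see Kashin and Saakyan (1989). The connection with discrepancy rests on theorems of Lovász, Spencer and Vesztergombi (1986) and Matoušek, Nikolov and Talwar (2020).

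In Section 2 we find the critical number of moments for every VC family. Sections 3 and 4 give the exact conditions for half-spaces and orthants. Section 5 discusses what this means for the choice of a test. The letter $c$ denotes positive constants, not depending on $n$, the design or the rotation.

## 2. General scanning families

The discrepancy function of $\mathcal C$ is
$$D(N)=\max_{m\le N}\ \max_{z_1,\dots,z_m}\ \min_{\pm}\ \sup_{C\in\mathcal C}\Big|\sum_{i=1}^m\pm\mathbb I_C(z_i)\Big|.$$
Put
$$\alpha=\limsup_{N\to\infty}\frac{\log D(N)}{\log N},\qquad q^*=\frac2{1-2\alpha}.$$
For a VC family $0\le\alpha<1/2$ (Matoušek, Welzl and Wernisch, 1993), so $2\le q^*<\infty$.

**Proposition 1.** *(i) If $E|\epsilon|^s<\infty$ for some $s>q^*$, then unitarity suffices, for every $G$ and all anchors satisfying (2).*

*(ii) There is a distribution $G$, depending only on $\mathcal C$, such that unitarity fails for all anchors satisfying (2) whenever $\liminf_{x\to\infty}x^sP(|\epsilon|>x)>0$ for some $s\in(2,q^*)$.*

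We first collect the tools. Call signed measures $(H_j)$ a *Bessel system* for a measure $\nu$ if
$$\sum_j\Big(\int\varphi\,dH_j\Big)^2\le\int\varphi^2d\nu\quad\text{for all bounded measurable }\varphi.$$
Since $K\Pi$ is a contraction, the $H_j$ in (1) form a Bessel system for $G_n$. Our upper bounds use nothing else about $K$.

For every probability measure $\nu$ and $\delta\le1$, every subfamily of $\mathcal C$ contains a $\delta$-net in $L_2(\nu)$ of at most $(2/\delta)^v$ sets, where $v$ depends only on $\mathcal C$. Let $S=\sum_j\zeta_jH_j$, with a Bessel system for $\nu$ and independent centred $\zeta_j$ bounded by $M$. Dudley's entropy bound then gives
$$E\sup_{\nu(C\triangle C')\le\delta^2}|S(C)-S(C')|\le cM\delta\sqrt{\log(2/\delta)}.\tag{3}$$
For both facts see van der Vaart and Wellner (1996, Secs. 2.2 and 2.6). We also use Lemma 8 of Chernozhukov, Chetverikov and Kato (2015): for independent centred vectors $Z_j\in\mathbb R^m$, $m\ge2$,
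$$E\max_i\Big|\sum_jZ_{ji}\Big|\le c\Big(\max_i\sum_jEZ_{ji}^2\Big)^{1/2}\sqrt{\log m}+c\Big(E\max_{i,j}Z_{ji}^2\Big)^{1/2}\log m.\tag{4}$$

Let $\Delta(M)$ be the supremum of $E\|\sum_j\zeta_jH_j\|$ over all $n$, designs and rotations, where the $\zeta_j$ are independent copies of $\epsilon\,\mathbb I(|\epsilon|>M)$ multiplied by independent random signs. All our positive results go through the first of the next two lemmas, and all negative results through the second.

**Lemma 1.** *If $\inf_M\Delta(M)=0$, then unitarity suffices.*

Only asymptotic equicontinuity needs checking. Split each error into the centred versions of $\epsilon\,\mathbb I(|\epsilon|\le M)$ and $\epsilon\,\mathbb I(|\epsilon|>M)$. The process built from the first parts is asymptotically equicontinuous in the $L_2(G)$ distance, by (3) and (2). By symmetrisation, the process built from the second parts has expected norm at most $2\Delta(M)$. $\square$

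**Lemma 2.** *Suppose $(h_j)$ is an orthonormal sequence in $L_2(G)$, $\Phi_j(C)=\int_Ch_j\,dG$, and*
$$\sum_jP(|\epsilon|\,\|\Phi_j\|>y)=\infty\quad\text{for every }y>0.\tag{5}$$
*Then unitarity fails.*

The proof is given at the end of this section.

The link with discrepancy is provided by the Kolmogorov widths
$$W_N(\nu)=\inf_{\dim L\le N}\ \sup_{C\in\mathcal C}\operatorname{dist}(\mathbb I_C,L),$$
where $L$ is a subspace of $L_2(\nu)$. As long as the widths are positive, we can choose $C_1,C_2,\dots$ so that $\mathbb I_{C_j}$ is at distance at least $W_{j-1}(\nu)/2$ from the span of its predecessors. Gram–Schmidt orthogonalisation then gives orthonormal $h_j$ with
$$\int_{C_j}h_j\,d\nu\ge W_{j-1}(\nu)/2.\tag{6}$$
Let $\overline W_N$ be the supremum of $W_N(\nu)$ over finitely supported probability measures.

**Lemma 3.** *Let $q>2$.*

*(i) If $D(N)=O(N^{1/2-1/q})$, then $\overline W_N=O(N^{-1/q})$.*

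*(ii) If $\overline W_N=O(N^{-1/q})$, then $D(N)=O(N^{1/2-1/q}\sqrt{\log N})$. Moreover, every Bessel system for a finitely supported measure $\nu$ of total mass $|\nu|$ satisfies*
$$\#\{j:\|H_j\|>t\}\le c\,|\nu|^{q/2}t^{-q},\qquad t>0.\tag{7}$$

To prove (i), take the sets $C_1,\dots,C_N$ chosen above. The Gram determinant of their indicators is at least $(W_{N-1}(\nu)/2)^{2N}$. By the Cauchy–Binet formula it equals
$$\frac1{N!}\int\det[\mathbb I_{C_i}(z_k)]^2\,d\nu(z_1)\cdots d\nu(z_N).$$
Hence, for some $z_1,\dots,z_N$, this determinant satisfies $|\det|^{1/N}\ge\sqrt{N/e}\;W_{N-1}(\nu)/2$. By the theorem of Lovász, Spencer and Vesztergombi (1986), every $N\times N$ matrix has a set of columns with discrepancy at least $\frac12|\det|^{1/N}$. Therefore $W_{N-1}(\nu)\le4\sqrt e\,D(N)/\sqrt N$.

For (ii), consider matrices
$$B=\big[\sqrt{\rho_i}\;\mathbb I_{C_i}(z)\sqrt{\nu(z)}\big]_{i,z},$$
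where the $C_i$ are now arbitrary members of $\mathcal C$, and $\rho$, $\nu$ are finite probability vectors. Projecting the rows on $k$-dimensional subspaces shows that the singular values satisfy $\sum_{i>k}s_i^2\le\overline W_k^2$. Thus $s_k\le\sqrt{2/k}\;\overline W_{\lfloor k/2\rfloor}$, and the nuclear norm satisfies
$$\|B\|_*=\sum_ks_k\le c\,(\operatorname{rank}B)^{1/2-1/q}.\tag{8}$$
By Matoušek, Nikolov and Talwar (2020), an incidence matrix with $m\ge2$ rows has discrepancy at most $c\sqrt{\log m}$ times its factorisation norm, and this norm equals $\max_{\rho,\nu}\|B\|_*$. A VC family has polynomially many traces on $N$ points, so the bound on $D(N)$ follows.

For (7) we may assume $|\nu|=1$, by scaling. Suppose $|H_j(C_j)|>t$ for $N$ indices $j$, and form $B$ from these sets with $\rho_j=1/N$. The sum $\sum_j|H_j(C_j)|$ is the trace of the product of $\sqrt NB$ and a contraction. So (8) gives $Nt\le cN^{1-1/q}$, which is (7). $\square$

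We can now prove Proposition 1. For (i), choose $q\in(q^*,s)$, so that (7) holds. Let $\pi_lC$ be the member of a $2^{-l}$-net in $L_2(G_n)$ nearest to $C$, and let $\pi_{-1}C=\emptyset$. Then $\mathbb I_C$ is, $G_n$-almost everywhere, the sum over $l\ge0$ of the links $\mathbb I_{\pi_lC}-\mathbb I_{\pi_{l-1}C}$. At level $l$ there are at most $2^{2v(l+1)}$ links, each of norm at most $3\cdot2^{-l}$.

Let $b_j$ be the largest value of $|\int f\,dH_j|$ over the links $f$ of level $l$. Then $b_j\le\min(3\cdot2^{-l},2\|H_j\|)$, and (7) gives
$$\sum_jb_j^s=\int_0^{3\cdot2^{-l}}st^{s-1}\,\#\{j:b_j>t\}\,dt\le c\,2^{-l(s-q)}.$$
With $\zeta$ as in the definition of $\Delta(M)$, it follows that
$$\big(E\max_j\zeta_j^2b_j^2\big)^{1/2}\le c\,(E|\zeta|^s)^{1/s}\,2^{-l(1-q/s)}.$$
Applying (4) at each level, we obtain
$$\Delta(M)\le c\,\big(E|\epsilon|^s\mathbb I(|\epsilon|>M)\big)^{1/s}\sum_{l\ge0}(l+1)2^{-l(1-q/s)}.$$
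This tends to zero as $M\to\infty$, and Lemma 1 applies.

For (ii) we may assume $q^*>2$. By Lemma 3(ii), $\sup_NN^{1/q}\overline W_N=\infty$ for every $q\in(2,q^*)$. Choose $q_i\uparrow q^*$, and then $N_i$ and $\nu_i$ with $N_i^{1/q_i}W_{N_i}(\nu_i)\ge2^i$. Put $G=\sum_{i\ge1}2^{-i}\nu_i$. Then $N_i\to\infty$ and $W_{N_i}(G)\ge N_i^{-1/q_i}$. For the sequence (6) with $\nu=G$, the first $N_i$ terms of (5) add up to at least
$$N_i\,P\big(|\epsilon|>2yN_i^{1/q_i}\big)\ge c\,y^{-s}N_i^{1-s/q_i}\to\infty.$$
Lemma 2 completes the proof. $\square$

**Proof of Lemma 2.** We first show that for every $\eta>0$, with $y=1/\eta$, there are continuous orthonormal functions $h_1,\dots,h_N$, orthogonal to all $r_k(\cdot)$, such that
$$\sup_C\sum_{j\le N}\Phi_j(C)^2\le\eta^2,\qquad\sum_{j\le N}P(|\epsilon|\,\|\Phi_j\|>4y+4)\ge1/\eta.\tag{9}$$
Let $\delta=\min(\eta,1)/5$. Since $\mathcal C$ is totally bounded in $L_2(G)$, every sufficiently remote finite segment of the given sequence satisfies $\sup_C\sum_j\Phi_j(C)^2\le\delta^2$ and $\sum_{j,k}\langle h_j,r_k\rangle^2\le\delta^2$. By (5), we can choose it so that $\sum_jP(|\epsilon|\,\|\Phi_j\|>4y+5)\ge1+1/\eta$.

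Project these functions orthogonally to the $r_k(\cdot)$, approximate them by continuous functions with the same orthogonality, and pass to the nearest orthonormal system, which lies in their span. This can be done so that $h_j$ moves by $\delta_j$ in $L_2(G)$, with $\sum_j\delta_j^2\le16\delta^2$. Since $\sum_jP(|\epsilon|\delta_j>1)\le16\delta^2<1$, the new functions satisfy (9).

Now fix $\eta$, let $K=K_n$ be diffuse, and let $n\to\infty$. Put $g_j=(h_j(\xi_i)/\sqrt n)_{i=1}^n$ and denote the coordinate vectors by $\iota_i$. The numbers
$$\|(I-\Pi)\iota_i\|_2^2+\sum_{j\le N}\langle K\Pi\iota_i,g_j\rangle^2,\qquad i=1,\dots,n,$$
add up to at most $d+N+o(1)$. Hence the $N$ smallest of them tend to zero. Renumber the observations so that these have indices $1,\dots,N$, and put $u_j=K\Pi\iota_j$.

The Gram matrix of $r_1,\dots,r_d,u_1,\dots,u_N,g_1,\dots,g_N$ tends to the identity. Gram–Schmidt orthogonalisation in this order keeps the $r_k$ and changes the other vectors by $o(1)$, to $u_j'$ and $g_j'$ say. Put
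$$V=\prod_{j\le N}U_{u_j',g_j'}=I-\sum_{j\le N}(u_j'-g_j')(u_j'-g_j')^T.$$
This operator fixes every $r_k$, so $VK$ is a rotation. Identify $\mathbb I_C$ with the vector $(\mathbb I_C(\xi_i))_{i=1}^n$. Since $|\langle u_j,\mathbb I_C\rangle|\le\sqrt n\lambda_n$, we get from (2) and (9), uniformly in $C$,
$$n^{-1}\|(V-I)\mathbb I_C\|_2^2=2\sum_{j\le N}\Phi_j(C)^2+o(1)\le2\eta^2+o(1).$$
Thus the coefficients $\tilde H_j$ of the new process satisfy $\max_j\|\tilde H_j\|\le2\eta$ for large $n$. Also $Vu_j=g_j+o(1)$, so $\|\tilde H_j\|\ge\|\Phi_j\|/2$ for $j\le N$ and large $n$.

We use Kleitman's (1970) theorem, see also Bollobás (1986, §4). If $m$ vectors in a normed space have norms greater than $t$, then their sum with independent random signs falls in a given ball of radius $t$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le(m+1)^{-1/2}$.

Let $\epsilon_j'$ be independent copies of the errors, and let $m$ be the number of $j\le N$ with $|\epsilon_j-\epsilon_j'|\,\|\tilde H_j\|>2y$. Conditioning on all $|\epsilon_j-\epsilon_j'|$ and on the signs of the remaining terms, we obtain for the new process
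$$P(\|\hat w_{n,e}\|\le y)^2\le P\Big(\Big\|\sum_{j\le n}(\epsilon_j-\epsilon_j')\tilde H_j\Big\|\le2y\Big)\le E(m+1)^{-1/2}.$$
Since $P(|\epsilon_j'|\le2)\ge3/4$ and $\|\tilde H_j\|\le1$, (9) gives $Em\ge3/(4\eta)$. As $m$ is a sum of independent indicators,
$$E(m+1)^{-1}=\int_0^1Et^m\,dt\le\int_0^1e^{-(1-t)Em}dt\le1/Em.$$
Hence $P(\|\hat w_{n,e}\|\le1/\eta)\le(4\eta/3)^{1/4}$ for large $n$. It remains to let $\eta=\eta_n\to0$ so slowly that these bounds hold and $N\le\kappa_n$. $\square$

## 3. The case of half-spaces

Let $p\ge2$, and let $\mathcal C$ consist of the closed half-spaces intersected with the cube. Matoušek (1995) proved that $D(N)=O(N^{1/2-1/(2p)})$. Therefore (7) holds with $q=2p$, and any moment of order above $2p$ is enough. We now settle the boundary.

**Proposition 2.** *Let $G$ be uniform and suppose $\|G_n-G\|=O(1/\log n)$.*

*(i) If $E|\epsilon|^{2p}<\infty$, then unitarity suffices.*

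*(ii) If $E|\epsilon|^{2p}=\infty$, then unitarity fails.*

The assumption on the anchors holds for regular grids and, almost surely, for i.i.d. uniform points.

We begin with a reduction which will also serve in the next section. Put $x_k=2^{2^k}$. Let $\zeta_{jk}$ be symmetric variables, independent over both indices, with $|\zeta_{jk}|$ distributed as $|\epsilon|\,\mathbb I(x_k<|\epsilon|\le x_{k+1})$. Write $\sigma_k^2=E\zeta_{jk}^2$ and $S_k=\sum_j\zeta_{jk}H_j$. Then
$$\Delta(x_{k_0})\le2\sup E\Big\|\sum_{k\ge k_0}S_k\Big\|,\tag{10}$$
with the same supremum as in the definition of $\Delta$.

Indeed, given all $|\zeta_{jk}|$, the signs are independent. So deleting terms by a rule which ignores the signs cannot increase the expected norm. Delete all terms with index $j$ if two or more of the $\zeta_{jk}$, $k\ge k_0$, are non-zero. A non-zero $\zeta_{jk}$ survives with a probability which does not depend on its value and is at least $1-P(|\epsilon|>x_{k_0})\ge1/2$. By further random deletion, make this probability exactly $1/2$. What remains is distributed as $\sum_j\beta_j\zeta_jH_j$, where the $\zeta_j$ are as in $\Delta(x_{k_0})$ and the $\beta_j$ are independent fair zero–one variables. Jensen's inequality in the $\beta_j$ gives (10).

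Adding up the norms of the $S_k$ would lose too much. The next lemma says that peaks from different blocks $k$ rarely occur at the same place. It is proved at the end of this section.

**Lemma 4.** *Let $q,b\ge2$ be integers. Divide a set $T$ into $b$ cells of generation 1, each of these into $b$ cells of generation 2, and so on. Let $J_k(t)$ be the cell of generation $k$ containing $t$. Attach to the cells $J$ of generation $k$ random variables $f_k(J)\ge0$, different generations being independent, and suppose*
$$P(f_k(J)>y)\le a_kb^{-k}y^{-q},\qquad y>0.$$
*Then, with $c$ depending only on $q$,*
$$E\sup_{t\in T}\sum_{k\ge1}f_k(J_k(t))\le c\Big(\sum_ka_k\Big)^{1/q}.$$

To prove (i), put $q=2p$ and $a_k=E|\zeta_{jk}|^q$, so that $\sum_ka_k<\infty$. Take $k_0$ so large that $a_k\le1$ for $k\ge k_0$. Then $\sigma_k^2\le x_k^{2-q}\le x_k^{-2}$. If $x_k>n$, the Cauchy–Schwarz inequality gives $E\|S_k\|\le\sqrt n\,\sigma_k\le x_k^{-1/2}$. So consider $k$ with $x_k\le n$. For these, $\|G_n-G\|\le c2^{-k}$.

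The family $\mathcal C$ is a union of $2p$ subfamilies, which we treat one at a time. Up to the numbering of coordinates, each has the form
$$\Big\{z:\ \pm z_p\le t_p+\sum_{i<p}t_iz_i\Big\},\qquad t\in T=[-1,1]^{p-1}\times[-p-1,p+1].$$
Divide $T$ dyadically, so that $b=2^p$, and fix a half-space $C_J$ in each cell $J$ of generation $k$. Within the cube, all half-spaces of $J$ coincide with $C_J$ outside one slab of thickness $c2^{-k}$. This slab has $G_n$-measure at most $c2^{-k}$.

Put $b_j(J)=\sup_{C\in J}|H_j(C)-H_j(C_J)|\le1$. Applying (7) to the restrictions of $G_n$ and of the $H_j$ to the slab, we get
$$\#\{j:b_j(J)>t\}\le c\,2^{-pk}t^{-q}.$$
Therefore the variables $f_k(J)=\max_j|\zeta_{jk}|\,b_j(J)$ satisfy
$$P(f_k(J)>y)\le E\,\#\{j:|\zeta_{1k}|\,b_j(J)>y\}\le c\,a_k2^{-pk}y^{-q}.\tag{11}$$

We now show that $S_k$ is controlled by these single terms. In each cell choose an $x_{k+1}^{-2}$-net in $L_2(G_n)$. Together the nets contain at most $x_k^m$ sets, where the integer $m$ depends only on $p$. By (3), replacing every $C$ by its net point changes $S_k$ by at most $c2^{k/2}/x_{k+1}$ in expected norm. Also $E\max_J|S_k(C_J)|\le2^{pk/2}\sigma_k$.

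For a net point $C\in J$, write
$$S_k(C)-S_k(C_J)=\sum_jZ_j(C),\qquad Z_j(C)=\zeta_{jk}\big(H_j(C)-H_j(C_J)\big).$$
The terms are symmetric, and $\sum_jEZ_j(C)^2\le x_k^{-2}$. By (4), those with $|Z_j(C)|\le x_k^{-1/2}$ contribute at most $c2^kx_k^{-1/2}$ to the expected maximum over all net points.

The number $N(C)$ of the remaining terms is a sum of independent indicators with mean at most $1/x_k$. Hence $P(N(C)\ge i)\le x_k^{-i}$, and
$$E\max_C\,(N(C)-m-2)_+\le x_k^m\sum_{i\ge m+3}x_k^{-i}\le2x_k^{-3}.$$
Each of these terms is bounded by $f_k(J)\le x_k^2$. Altogether, for all $J$ and all $C\in J$,
$$|S_k(C)|\le(m+2)f_k(J)+R_k,\qquad ER_k\le c\,2^{pk}x_k^{-1/2},$$
where $R_k$ does not depend on $C$. Now (10), (11) and Lemma 4 give
$$\Delta(x_{k_0})\le c\Big(\sum_{k\ge k_0}a_k\Big)^{1/q}+c\sum_{k\ge k_0}2^{pk}x_k^{-1/2}.$$
This tends to zero as $k_0\to\infty$, and (i) follows from Lemma 1.

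For (ii) we bound the widths from below by a Fourier argument familiar in discrepancy theory, see Beck and Chen (1987). Let $\rho$ be the law of the half-space $\{\langle u,z\rangle\le t\}$, where $u$ is uniform on the sphere and $t$ is independent and uniform on $[-\sqrt p,\sqrt p]$. Let $h$ be smooth, supported in the cube and of mean zero. The integral of $h$ over this half-space vanishes for $|t|>\sqrt p$, and its Fourier transform in $t$ is $\hat h(\omega u)/(i\omega)$. Plancherel's formula, polar coordinates and Jensen's inequality give, for $\|h\|_2=1$,
$$\int\Big(\int_Ch\Big)^2d\rho(C)=c\int_{\mathbb R^p}|\hat h(z)|^2\,\|z\|_2^{-p-1}dz\ge c\,\|\nabla h\|_2^{-p-1}.$$

Divide the cube into $l^p$ equal cubes, where $l=\lceil(2N)^{1/p}\rceil$. Place in each a rescaled copy of one smooth bump of mean zero. On the span of these copies, $\|\nabla h\|_2=cl\|h\|_2$. For any subspace $L$ of dimension at most $N$, this span contains $N$ orthonormal functions orthogonal to $L$. By Bessel's inequality, the $\rho$-average of $\operatorname{dist}(\mathbb I_C,L)^2$ is therefore at least $cNl^{-p-1}$. Thus
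$$W_N(G)\ge cN^{-1/(2p)}.\tag{12}$$
If $E|\epsilon|^{2p}=\infty$, then $\sum_NP(|\epsilon|>yN^{1/(2p)})=\infty$ for every $y$. So the sequence (6) satisfies (5), and Lemma 2 applies. $\square$

The same threshold holds for balls, ellipsoids and simplices. For these families, $m$ members generate $O(m^p)$ atoms. This implies $D(N)=O(N^{1/2-1/(2p)}\sqrt{\log N})$, see Matoušek, Welzl and Wernisch (1993). By Proposition 1, any moment of order above $2p$ is enough. On the other hand, their traces on the cube approximate every half-space, so (12) holds for them too. Hence, for uniform $G$, unitarity fails whenever $E|\epsilon|^{2p}=\infty$.

**Proof of Lemma 4.** By monotone convergence we may assume that there are finitely many generations. Put $a=\sum_ka_k$. It is enough to show that the supremum exceeds 1 with probability at most $ca$ when $a\le1$. Scaling then gives the tail bound $ca/y^q$, which we can integrate.

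The probability that some $f_k(J)$ exceeds 1 is at most $a$, so we may replace $f_k(J)$ by $\min(f_k(J),1)$. Then, for $s>q$,
$$Ef_k(J)^s\le\frac s{s-q}\,a_kb^{-k}.$$
Take $s=q+\frac12$ and put $\gamma=(q+\frac12)^{-1}-(q+1)^{-1}>0$. By Lyapunov's inequality,
$$Ef_k(J)^i\le c\,(ab^{-k})^{i/(q+1)}\,b^{-k\gamma},\qquad1\le i\le q.$$

For $J$ of generation $k$ put
$$V(J)=\sup_{t\in J}\sum_{l>k}f_l(J_l(t)),\qquad v_k=b^k\max_JEV(J)^{q+1},\qquad\bar v=\max_kv_k.$$
Here $T$ is the cell of generation 0, and $v_k=0$ for the last generation. If $J'$ is of generation $k-1$, then $V(J')^{q+1}$ is at most the sum of $(f_k(J)+V(J))^{q+1}$ over its $b$ subcells. Since $f_k(J)$ and $V(J)$ are independent, the binomial formula and Lyapunov's inequality give
$$v_{k-1}\le v_k+(q+1)a_k+c\,b^{-k\gamma}\sum_{i=1}^qa^{i/(q+1)}\bar v^{\,1-i/(q+1)}.$$
Summing over $k$, we obtain
$$\bar v/a\le c+c\sum_{i=1}^q(\bar v/a)^{1-i/(q+1)}.$$
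All exponents on the right are below one, so $\bar v\le ca$. Finally, $P(V(T)>1)\le v_0\le ca$. $\square$

## 4. The case of orthants

We now return to the family $\{z\le x\}$ used by Khmaladze. Its discrepancy grows like a power of $\log N$, so $q^*=2$. Nevertheless, finite variance is not enough, and what is needed in addition depends on the dimension. Put
$$\tau(x)=\sup_{y\ge x}\,y^2P(|\epsilon|>y),$$
and consider the condition
$$\int_2^\infty\tau(x)\,(\log x)^{2p-1}\,\frac{dx}x<\infty.\tag{13}$$

**Proposition 3.** *Let $\mathcal C$ be the family of orthants in $[0,1]^p$, $p\ge1$.*

*(i) If (13) holds, then unitarity suffices, for every $G$ and all anchors satisfying (2).*

*(ii) If (13) does not hold and $G$ is uniform, then unitarity fails.*

Since $\tau(x)\le E\epsilon^2\mathbb I(|\epsilon|>x)$, condition (13) follows from $E\epsilon^2\log_+^{2p}|\epsilon|<\infty$. It implies $E\epsilon^2\log_+^{2p-1}|\epsilon|<\infty$, and is equivalent to this if $x^2P(|\epsilon|>x)$ is eventually non-increasing. With $\tau_k=\tau(x_k)$, monotonicity of $\tau$ shows that (13) is the same as $\sum_k4^{pk}\tau_k<\infty$.

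To prove (i), rank the anchors in each coordinate, breaking ties arbitrarily. Replace each anchor by the cube of side $1/n$ determined by its $p$ ranks, and spread its $G_n$-mass and its $H_j$-masses uniformly over that cube. We obtain a Bessel system for a measure $\nu$ with uniform marginals. Every original orthant corresponds to a box $[0,u)$, and by continuity it is enough to consider $u\in[0,1)^p$.

We use (10) again, with $k_0$ large. Put $L_k=2^{k+3}$ and $a_k=L_k^{2p}\tau_k$, so that $\sum_ka_k<\infty$. From $P(|\zeta_{jk}|>x)\le\tau_k/\max(x,x_k)^2$ we get
$$P(|\zeta_{jk}|>x)\le\tau_k/x^2\quad(x>0),\qquad\sigma_k^2\le\tau_k\big(1+2\log(x_{k+1}/x_k)\big)\le\tau_kL_k.\tag{14}$$

In $S_k([0,u))$, round each coordinate of $u$ down to a multiple of $2^{-L_k}=x_{k+1}^{-4}$. By (3), this costs at most $c2^{k/2}/x_{k+1}$ in expected norm. The binary expansions of the coordinates split the rounded box into dyadic boxes $R_\ell(u)$, at most one for each shape $\ell\in\{1,\dots,L_k\}^p$. The box $R_\ell(u)$ has sides $2^{-\ell_1},\dots,2^{-\ell_p}$. Its first side lies in the dyadic interval of length $2^{1-\ell_1}$ which contains $u_1$.

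Dyadic boxes of one shape are disjoint, so for each shape
$$E\max_R|S_k(R)|\le\Big(\sum_R\sigma_k^2\,\nu(R)\Big)^{1/2}=\sigma_k.$$
Hence the shapes with $\ell_1\le3k$ contribute at most $3kL_k^{p-1}\sigma_k\le3k\sqrt{a_k/L_k}$.

Now let $\ell_1>3k$, and let $R$ be a dyadic box of shape $\ell$. By (14), the probability that some term $\zeta_{jk}H_j(R)$ exceeds $y$ in absolute value is at most $\tau_k\nu(R)/y^2$. The sum of the terms truncated at $y$ has fourth moment at most $3\sigma_k^4\nu(R)^2+2\tau_k\nu(R)y^2$. Therefore
$$P(|S_k(R)|>y)\le3\tau_k\nu(R)y^{-2}+3\tau_k^2L_k^2\,\nu(R)^2y^{-4}.$$

For a dyadic interval $J$ of length $2^{-k}$, let $M_\ell(J)$ be the maximum of $|S_k(R)|$ over the boxes of shape $\ell$ whose first side lies in $J$. These boxes have total mass $2^{-k}$, and each has mass at most $2^{-3k}$. Writing $t=\tau_k2^{-k}y^{-2}$ and summing the last bound over them, we find
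$$P(M_\ell(J)>y)\le\min(1,\,3t+192t^2)\le ct.$$

Weak $L_2$ bounds can be added. If $m$ non-negative variables have tails at most $\beta/y^2$, each has integral at most $2\sqrt{\beta P(A)}$ over any event $A$, and so their sum has tail at most $4m^2\beta/y^2$. There are at most $L_k^p$ shapes, and thus
$$f_k(J)=\sum_{\ell:\ \ell_1>3k}M_\ell(J)\quad\text{satisfies}\quad P(f_k(J)>y)\le c\,a_k2^{-k}y^{-2}.$$
The shapes with $\ell_1>3k$ contribute at most $f_k(J_k(u_1))$ at the point $u$. Lemma 4, with $T=[0,1)$ and $q=b=2$, now gives
$$\Delta(x_{k_0})\le c\Big(\sum_{k\ge k_0}a_k\Big)^{1/2}+c\sum_{k\ge k_0}\Big(k\sqrt{a_k/L_k}+2^{k/2}/x_{k+1}\Big).$$
This tends to zero, which proves (i).

For (ii), put $t_k=\sup_{x_k\le x\le x_{k+1}}x^2P(|\epsilon|>x)$. Since $\tau_k\le\sum_{i\ge k}t_i$, the failure of (13) implies $\sum_k4^{pk}t_k=\infty$. Choose $y_k\in[x_k,x_{k+1}]$ with $y_k^2P(|\epsilon|>y_k)\ge t_k/2$. Choose also $\gamma_k\to\infty$, with $1\le\gamma_k\le k$, such that $\sum_k4^{pk}t_k/\gamma_k^2=\infty$. Let
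$$N_k=\big\lceil(2^{pk}y_k/\gamma_k)^{2/p}\big\rceil,$$
and let $\Omega_k$ be the set of odd integers in $(x_{k-1}^{1/p},x_k^{1/p}]$. These sets are disjoint. We consider only large $k$, for which $N_k>2\max\Omega_k$ and $\sum_{\omega\in\Omega_k}1/\omega\ge c2^k$.

Write $N=N_k$. The vectors with coordinates $\sqrt{2/N}\cos(2\pi\omega j/N)$ and $\sqrt{2/N}\sin(2\pi\omega j/N)$, for $\omega\in\Omega_k$, are orthonormal in $\mathbb R^N$. Complete them to an orthonormal basis by vectors $v_i$. Give each $v_i$ its own positive even frequency $\omega_i$, not used for any other $k$. Define
$$h_{kj}(t)=\frac2{\sqrt N}\sum_{\omega\in\Omega_k}\sin2\pi\omega\Big(t-\frac jN\Big)+\sqrt2\sum_iv_{ij}\cos2\pi\omega_it,\qquad j=1,\dots,N.$$
For each $k$, these functions are obtained from $N$ orthonormal trigonometric functions by an orthogonal matrix. Different $k$ use different frequencies. So all the $h_{kj}$ together are orthonormal in $L_2[0,1]$.

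Even frequencies integrate to zero over any interval of length $1/2$. Hence
$$\int_{j/N}^{j/N+1/2}h_{kj}(t)\,dt=\frac2{\pi\sqrt N}\sum_{\omega\in\Omega_k}\frac1\omega.$$
The primitive of $h_{kj}$ has period one, so $\max_{0\le x\le1}|\int_0^xh_{kj}|\ge c2^k/\sqrt{N_k}$.

The products $h_{kj_1}(z_1)\cdots h_{kj_p}(z_p)$ form an orthonormal sequence in $L_2[0,1]^p$. For each $k$ there are $N_k^p$ of them, and each has
$$\|\Phi\|\ge c\,2^{pk}N_k^{-p/2}\ge c\,\gamma_k/y_k.$$
For fixed $y$ and large $k$, they contribute to (5) at least
$$N_k^p\,P(|\epsilon|>y_k)\ge4^{pk}t_k/(2\gamma_k^2).$$
So the series (5) diverges, and Lemma 2 applies. $\square$

## 5. On the choice of rotation and of test

Diffuseness is necessary for non-Gaussian errors. Suppose $\hat w_{n,e}$ converges to $\hat w$ while $H_{j_n}(C_n)\to\gamma\ne0$ along a subsequence. Then a further subsequence of $\hat w_{n,e}(C_n)$ has a normal limit with $\gamma\epsilon$ as an independent summand. By Cramér's theorem, $\epsilon$ is normal.

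Diffuse rotations exist whenever the leverages $\sum_k\mu_{ki}^2$ tend to zero uniformly in $i$. Take the direct rotation of Davis and Kahan (1970), which turns each principal vector $a$ of one subspace into its partner $b$ within their common plane. For $x$ in that plane,
$$\|(K-I)x\|_2^2=2(1-\langle a,b\rangle)\|x\|_2^2\le2\langle x,a\rangle^2+2\langle x,b\rangle^2.$$
The planes are mutually orthogonal. Hence $\max_j\|K\Pi\iota_j-\iota_j\|_2\to0$, and so $\lambda_n\to0$.

A user who will assume only finite variance has two safe options. The first is to keep the rank of $K-I$ bounded, as it is for Khmaladze's product and for the direct rotation. Then $K\Pi=I+B$, where $B$ has bounded Hilbert–Schmidt norm. Each of the two terms contributes at most $c(E\zeta^2)^{1/2}$ to the expected norm in the definition of $\Delta(M)$. For $B$ this is the Cauchy–Schwarz inequality. For $I$ it is Dudley's bound given the $|\zeta_i|$, applied with the measure that puts mass $\zeta_i^2/n$ at $\xi_i$. The proof of Lemma 1 then gives convergence for every such diffuse sequence. In particular, the requirement $\kappa_n\to\infty$ in our negative results cannot be removed.

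The second option is to use an omega-square statistic. For any probability measure $\rho$ on $\mathcal C$ and independent centred copies $\zeta_j$ of $\zeta$,
$$E\int\Big(\sum_j\zeta_jH_j(C)\Big)^2d\rho(C)\le E\zeta^2.$$
So truncation of the errors is harmless in $L_2(\rho)$, and $\int\hat w_{n,e}^2\,d\rho$ has its standard limit for every diffuse sequence of rotations.

For families other than half-spaces and orthants, we have not decided what happens exactly at $q^*$ moments. Nor do we treat nonlinear regression, where the rotation depends on the errors through the estimated parameter.
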